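# Two-Sided Risk Bounds and Rate-Optimal Weights for $l_1$ Regularized Estimation in Spatio-Temporal Gaussian Vector Auto-Regressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* Weighted $l_1$ regularization brings spatial information into the estimation of a high-dimensional Vector Auto-Regressive (VAR) model. Its theory so far consists of upper bounds, which cannot tell which weights are better. For stationary Gaussian VAR processes, we bound the risk at each site from above and below by the same explicit function of the coefficients and the weights. The bounds agree up to constant factors, a constant rescaling of the weights and an exponentially small remainder. The loss is the squared estimation error plus the in-sample prediction error, truncated at one. The result holds for all deterministic weights, sample sizes and numbers of sites, without a sparsity condition. The constants depend only on the lag order and the condition number of the spectral density. Given an upper bound on this density, one convex program matches the risk of the best weights that increase with distance, up to a constant factor and a parametric remainder. It is minimax rate-optimal, up to the same remainder, over well-conditioned classes with a prescribed spatial profile.

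## 1. Introduction

A VAR model of order $p$ on $m$ sites has $pm^2$ coefficients, often far more than the number $N$ of usable time points. Basu and Michailidis (2015) and Kock and Callot (2015) established error bounds for LASSO in this setting, and Masini, Medeiros and Mendes (2022) treated weak sparsity. Melnyk and Banerjee (2016) and Halder and Michailidis (2022) gave upper bounds for general norm penalties in terms of Gaussian widths.

In spatio-temporal data, large coefficients tend to connect nearby sites. Guo, Wang and Yao (2016) and Schweinberger, Babkin and Ensor (2017) use this by removing coefficients beyond some distance. Wang, Safikhani, Zhu and Matteson (2020), hereafter WSZM, instead let the weights of an $l_1$ penalty grow with distance and lag. Bai (2026) extends their approach to several variables per site.

The main theorem of WSZM, their Theorem 2, bounds the error under weak sparsity. It requires $N\gtrsim k\log(pm^2)$, where $k$ counts the large coefficients in the whole system. This means $N\gtrsim m\log m$ when every site depends appreciably on its own past. The leading term of the $l_2$ bound has the same order as for LASSO, and the weights reduce it by at most a factor of three.

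In this paper, we determine how the risk depends on the weights. We keep the model assumption of WSZM, and our constants are controlled by their dependence parameter $\omega$.

1. Theorem 1 gives upper and lower bounds on the truncated risk at each site, for all deterministic weights and all $N$ and $m$. It follows that weights change the rate. There are models in which the weighted estimator has risk $O(1/N)$ for every $m$, while LASSO has risk bounded away from zero for every deterministic tuning parameter once $m$ is exponentially large.
2. Theorem 2 shows that a sorted $l_1$ penalty on distance shells performs as well as the best weights that increase with distance, up to a constant factor and $O(1/N)$. The comparison is between actual risks at the true parameter.
3. Theorem 3 gives a matching minimax lower bound over well-conditioned classes.

The closest work on two-sided bounds is Lecué and Shang (2026). They study LASSO with independent Gaussian observations and a diagonal covariance. After rescaling the columns, this is a weighted LASSO with independent predictors. Their bounds hold with high probability and are more precise than ours in that setting. For unequal weights, they require a large enough tuning parameter and a limited number of large coefficients. We need neither condition, and our predictors are correlated across sites, across time and with the noise vector.

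Several ideas come from elsewhere. Our risk function has the form of the soft thresholding bound of Donoho and Johnstone (1994). The split of the lower bound into a noise barrier and a bias follows Bellec (2018). Bah and Ward (2016) showed in compressed sensing that growing weights can remove the logarithm of the dimension. The sorted penalty is the SLOPE of Bogdan et al. (2015), analyzed by Su and Candès (2016) and Bellec, Lecué and Tsybakov (2018). Counting supports level by level is standard in model selection (Birgé and Massart, 2001). The main additional ingredient is Lemma 4. It divides the VAR design into boundedly many groups, each being a single column or containing a white Gaussian component independent of the noise.

**Outline of the Paper:** Section 2 presents the model and the results, and Section 3 discusses their limits. All proofs are in the supplementary material after the references.

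**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $A'$ and $A^H$ for the transpose and conjugate transpose. The vector $v_S$ is the restriction of $v$ to $S$, padded with zeros when needed. Its $k$th largest absolute entry is $|v_S|_{(k)}$. Positive constants $c_0,C_0$ are absolute, while $c,C$ depend only on the number $\kappa$ in Assumption 1. Their values may change between occurrences. We set $\infty\cdot0=0$.

## 2. Weighted Estimation of a Spatio-Temporal Vector Autoregression

We observe $X_1,\dots,X_T\in\mathbb R^m$ from
$$X_t=\Phi_1X_{t-1}+\cdots+\Phi_pX_{t-p}+\varepsilon_t,\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}N(0,\Sigma),$$
and put $N=T-p\ge1$. The equation of site $s$ is the regression $Y=\mathbf X\beta_s+\mathbf e$. Here $\mathbf X$ is the $N\times pm$ matrix of lagged observations, and $\beta_s$ lists the coefficients $\Phi_{l,ss'}$, indexed by $j=(l,s')$. For $w\in[0,\infty]^{pm}$, let
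$$\hat\beta_s(w)\in\operatorname*{argmin}_b\Big\{\frac1N\|Y-\mathbf Xb\|^2+\frac2{\sqrt N}\Omega(b)\Big\},\qquad \Omega(b)=\sum_jw_j|b_j|.\tag{2.1}$$
Any measurable choice of minimizer is allowed. The estimator of WSZM separates over sites and corresponds to $w_j=\sqrt N\lambda_Nw_{l,ss'}/2$, so our weights absorb their tuning parameter.

### 2.1 Model Assumption and Loss

Let $\Phi(z)=I-\sum_l\Phi_lz^l$. For $|z|=1$, let $f(z)=\Phi(z)^{-1}\Sigma\,\Phi(z)^{-H}$, which is $2\pi$ times the spectral density.

**Assumption 1.** The process is stationary, $\det\Phi(z)\ne0$ for $|z|\le1$, and
$$(p/\kappa)I\preceq f(z)\preceq I\qquad\text{for }|z|=1.$$

The upper bound is a choice of units. Every stable VAR with positive definite $\Sigma$ satisfies the assumption after rescaling, with $\kappa$ equal to $p$ times the ratio of the extreme eigenvalues of $f$. The stacked process of $p$ lags has spectral density of norm $p\|f(z)\|$ on the same scale. Hence this $\kappa$ is at most an absolute multiple of the parameter $\omega$ of WSZM.

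Write $\hat\Gamma=\mathbf X'\mathbf X/N$ and $\|\theta\|_N^2=\theta'\hat\Gamma\theta$. Our loss combines estimation and in-sample prediction:
$$L_s(b)=\min\big\{1,\ \|b-\beta_s\|^2+\|b-\beta_s\|_N^2\big\}.$$
We truncate because (2.1) includes unpenalized least squares with $pm>N$. Assumption 1 implies $\|\beta_s\|^2\le\kappa$. Therefore the projection of $b$ onto the ball of radius $\sqrt\kappa$ has untruncated squared error at most $4\kappa L_s(b)$.

### 2.2 Convergence Rate under Arbitrary Weights

Define
$$R_s(w)=\sum_j\Big\{\min\Big(\beta_{sj}^2,\frac{w_j^2}N\Big)+\frac{e^{-w_j^2}}N\Big\}.$$
The first term is the cost of shrinking a coefficient. The second is the cost of noise that passes the threshold. Since $x+e^{-x}\ge1$,
$$R_s(w)\ge\min\{\|\beta_s\|^2,1/N\}.\tag{2.2}$$

**Theorem 1.** *Under Assumption 1, the following statements hold for all $N$ and $m$, every site $s$ and every deterministic $w\in[0,\infty]^{pm}$. Write $\hat\beta_s=\hat\beta_s(w)$.*

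*(i) The risk satisfies*
$$c\min\{1,R_s(Cw)\}\ \le\ E\,L_s(\hat\beta_s)\ \le\ C_0\kappa^2R_s(c_0w)+C_0e^{-c_0N/\kappa^2}.$$
*The last term can be omitted if $\|\beta_s\|^2\ge1/N$.*

*(ii) For every $t\ge0$, with probability at least $1-Ce^{-t}$,*
$$L_s(\hat\beta_s)\le C\{R_s(cw)+t/N\}.$$

*(iii) If $\sum_je^{-cw_j^2}\le N$, then $\|\hat\beta_s-\beta_s\|_N^2\le C\|\hat\beta_s-\beta_s\|^2$ with probability at least $1-3e^{-N}$. In this case*
$$E\min\{1,\|\hat\beta_s-\beta_s\|^2\}\ge c\min\{1,R_s(Cw)\}-3e^{-N}.$$

**Remarks.** (a) To compare with WSZM, let $\beta$ stack all the $\beta_s$, and let $J_\eta$ index its entries larger than $\eta$ in absolute value. Their tuning gives $w_j\ge\sqrt N\tilde\lambda_N/2$ outside $J_\eta$ and $w_j\le r_w\sqrt N\tilde\lambda_N/2$ on $J_\eta$, where $r_w$ is their weight ratio. If $\tilde\lambda_N\ge C_0\sqrt{\log(pm^2)/N}$, then
$$\sum_sR_s(c_0w)\le\Big(r_w^2\tilde\lambda_N^2+\frac1N\Big)|J_\eta|+\min\Big\{\|\beta_{J_\eta^C}\|^2,\ \sum_{j\notin J_\eta}\frac{w_j|\beta_j|}{\sqrt N}\Big\}+\frac1N.$$
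We thus recover their leading rate without their sample size condition. Small coefficients can be charged by their squared $l_2$ norm, which may be small even when their $l_1$ norm diverges.

(b) The approximation term in Theorem 2 of WSZM needs a correction. Their proof bounds the weights outside $J_\eta$ by the largest weight inside $J_\eta$. For a counterexample, take $p=1$, $\Phi_1=\operatorname{diag}(1/2,1/4,0,\dots,0)$, $\eta=1/3$ and a large fixed $m$. In their notation, put weight $N$ on entry $(2,2)$ and weight one elsewhere. As $N\to\infty$ their bound tends to zero, but so does the estimate of the coefficient $1/4$. The weighted sum in (a) is the valid replacement.

(c) The rescaling of $w$ has no effect once the tuning parameter is optimized. If $\|\beta_s\|^2\ge1/N$, part (i) gives
$$\inf_{t>0}E\,L_s(\hat\beta_s(tw))\asymp\min\Big\{1,\inf_{t>0}R_s(tw)\Big\},$$
with constants depending only on $\kappa$.

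The lower bound allows a comparison with the actual risk of LASSO.

**Corollary 1.** *Under Assumption 1, if $m\ge N$ and all weights equal one deterministic value, then*
$$E\,L_s(\hat\beta_s)\ge c\min\Big\{1,\sum_j\min\Big(\beta_{sj}^2,\frac{\log(m/N)}N\Big)\Big\}.$$

For example, let $p=1$, $\Phi_1=I/2$, $\Sigma=I/4$ and $m\ge Ne^N$. Every such LASSO has risk at least $c$ at each site. Giving the $r$th nearest site the weight $C_0\sqrt{\log(er)}$ yields risk at most $C/N$.

### 2.3 Convergence Rate under Data-Driven Weights

Rank the sites by their distance $d_{ss'}$ from $s$, breaking ties in a fixed way. Index the coefficients by lag and rank, $j=(l,r)$, and let
$$\mathcal W_s=\{w\in[0,\infty]^{pm}:\ w_{l,1}\le w_{l,2}\le\cdots\le w_{l,m}\text{ for each }l\}.$$
This class contains LASSO, LASSO restricted to any fixed radius, and the weight functions proposed by WSZM with any deterministic tuning constants.

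For each lag, divide the ranks into the *shells* $\{r\le m:2^i\le r<2^{i+1}\}$, $i\ge0$. Let $\mathcal B_s$ be the resulting partition of the $pm$ indices. Define $\tilde\beta_s$ by (2.1) with the norm
$$\Omega(b)=\lambda\sum_{B\in\mathcal B_s}\sum_{k=1}^{|B|}\sqrt{\log(e|B|/k)}\ |b_B|_{(k)}.\tag{2.3}$$
This is a convex program. Within each shell, the data assign the weights through the order of the fitted magnitudes. Put
$$R_s^*=\min_S\Big\{\|(\beta_s)_{S^C}\|^2+\frac{H(S)}N\Big\},\qquad H(S)=\sum_{B\in\mathcal B_s}|S\cap B|\log\frac{e|B|}{|S\cap B|},$$
where empty intersections contribute zero.

**Theorem 2.** *Under Assumption 1, for $\lambda\ge34$, all $N$ and $m$, and every site $s$,*
$$E\,L_s(\tilde\beta_s)\le C_0\kappa^2\big(\lambda^2R_s^*+p/N\big).$$
*Moreover, $R_s^*\le2R_s(w)$ for every $w\in\mathcal W_s$, and*
$$E\,L_s(\tilde\beta_s)\le C\lambda^2\inf_{w\in\mathcal W_s}E\,L_s(\hat\beta_s(w))+\frac CN.\tag{2.4}$$
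*The term $C/N$ can be omitted if $\|\beta_s\|^2\ge1/N$.*

**Remarks.** (a) The weights in the infimum may depend on the true model and may differ between sites. The estimator $\tilde\beta_s$ uses only the distance ranks and the upper bound on $f$ that fixes the units. We have not optimized the number 34.

(b) If site $s$ depends only on its $k$ nearest sites, then $R_s^*\le2pk/N$. The risk is then $O(k/N)$, with no logarithm and no knowledge of $k$.

(c) If $\beta_s$ has $k$ nonzero entries in arbitrary positions, concavity gives $R_s^*\le k\log(epm/k)/N$. The usual sparse rate is therefore retained when distance is uninformative.

### 2.4 Minimax Rate under a Spatial Profile

Given an array $\bar\beta=(\bar\beta_s)_{s\le m}$, let
$$\Theta(\bar\beta)=\big\{\beta:\ |(\beta_s)_B|_{(k)}\le|(\bar\beta_s)_B|_{(k)}\text{ for all }s,\ B\in\mathcal B_s,\ k\le|B|\big\}.$$
This class bounds the magnitudes in each shell and leaves their signs and positions free.

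**Theorem 3.** *Fix $\Sigma$, and suppose that every member of $\Theta(\bar\beta)$ satisfies Assumption 1 with the same $\kappa$. Then, with the infimum taken over all estimators,*
$$c\sum_sR_s^*(\bar\beta)\le\inf_{\check\Phi}\sup_{\Theta(\bar\beta)}E\sum_{l=1}^p\|\check\Phi_l-\Phi_l\|_F^2\le C\sum_s\Big\{R_s^*(\bar\beta)+\frac1N\Big\}.$$
*The upper bound is attained by taking $\lambda=34$ and projecting each $\tilde\beta_s$ onto the ball of radius $\sqrt\kappa$.*

**Corollary 2.** *Let $\Sigma=I/4$, and let the distances be symmetric with $d_{ss}=0$. Let $\varphi\ge0$ be nonincreasing, with $N\varphi(0)^2\ge1$ and $\max_s\sum_{s'}\varphi(d_{ss'})\le1/(2p)$. Over the class $\{|\Phi_{l,ss'}|\le\varphi(d_{ss'})\text{ for all }l,s,s'\}$, the minimax squared Frobenius risk has order*
$$\sum_{s,s'}\min\{\varphi(d_{ss'})^2,1/N\},$$
*with constants depending only on $p$. The estimator of Theorem 3, with $\kappa=9p$, attains this order without knowing $\varphi$.*

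**Remark.** Suppose the sites form a cube in $\mathbb Z^D$, $\varphi$ is fixed, $N$ is large and $m\ge N$. Exponential decay of $\varphi$ then gives the rate $m(\log N)^D/N$. Decay of order $(1+d)^{-a}$ with $a>D$ gives $mN^{-1+D/(2a)}$. Neither rate contains $\log m$.

## 3. Conclusion and Discussion

For stationary Gaussian VAR models with bounded $\kappa$, the function $R_s$ describes the truncated risk of the weighted $l_1$ estimator from both sides. Spatial weights can improve the order of this risk. A sorted penalty on distance shells obtains the whole improvement available from monotone weights, up to a constant factor and $O(1/N)$.

The constants depend on $\kappa$, so the bounds need not match when $p$ grows or a root approaches the unit circle. The proofs use Gaussian innovations. We have not studied the $l_1$ error, support recovery or numerical performance.

# Supplementary Material: Detailed Proofs

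## S1. Preliminary Lemmas

Fix $s$ and drop it from the notation. Put $\mu=p/\kappa\le1$, $\Gamma=E\hat\Gamma$ and $\xi=\mathbf X'\mathbf e/\sqrt N$. The letter $g$ denotes a standard Gaussian vector.

By the spectral representation, the covariance matrix of any finite stretch of the process has eigenvalues in $[\mu,1]$. This applies to $\Gamma$. It also applies to $\Sigma$, which is a Schur complement of such a matrix. From $\Sigma=\Phi f\Phi^H$ we get
$$\|\Phi(z)\|^2\le1/\mu,\qquad\|\Phi(z)^{-1}\|^2\le1/\mu\qquad(|z|=1).\tag{S.1}$$
Parseval's identity then gives $\|\beta\|^2\le1/\mu\le\kappa$.

We also have $\operatorname{Cov}(\mathbf X\theta)\preceq\|\theta\|^2I$ when $\theta$ is supported on one lag, and hence $\operatorname{Cov}(\mathbf X\theta)\preceq p\|\theta\|^2I$ in general. Since $\xi_j$ is a martingale sum, $E\xi_j=0$ and $E\xi_j^2=\Gamma_{jj}\Sigma_{ss}\in[\mu^2,1]$. Finally, a centered Gaussian $Z\in\mathbb R^N$ with covariance at most $I$ satisfies
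$$P(\|Z\|>\sqrt N+t)\le e^{-t^2/2}.\tag{S.2}$$

**Lemma 1.** *Let $\mathcal T$ be a symmetric subset of the unit ball, let $t\ge1$, and put $\eta=\sqrt{p/N}\,(E\sup_{\theta\in\mathcal T}g'\theta+t)$. With probability at least $1-2e^{-t^2}$,*
$$\sup_{\theta\in\mathcal T}|\theta'(\hat\Gamma-\Gamma)\theta|\le C_0(\eta+\eta^2).$$

*Proof.* Let $\mathcal A$ be a set of matrices with spectral norms at most $d$ and Frobenius norms at most $d_F$. Let $\gamma_2$ be its Talagrand functional for the spectral norm. Theorem 3.1 of Krahmer, Mendelson and Rauhut (2014) gives, with probability at least $1-2e^{-t^2}$,
$$\sup_{A\in\mathcal A}\big|\|Ag\|^2-E\|Ag\|^2\big|\le C_0\{(\gamma_2+td)^2+(\gamma_2+td)d_F\}.$$
Write $\mathbf X\theta=A_\theta g$ with $A_\theta$ linear in $\theta$. Then $\|A_\theta\|\le\sqrt p\|\theta\|$ and $\|A_\theta\|_F\le\sqrt N\|\theta\|$. The majorizing measure theorem (Talagrand, 2014) states that $\gamma_2(\mathcal T,\|\cdot\|)\le C_0E\sup_{\mathcal T}g'\theta$. Hence $\gamma_2\le C_0\sqrt p\,E\sup_{\mathcal T}g'\theta$. Divide the display by $N$. ∎

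Let $\mathcal E=\{\|\mathbf e\|\le3\sqrt N\}$ and $\zeta=2\xi1_{\mathcal E}$. By (S.2), $P(\mathcal E^C)\le e^{-2N}$.

**Lemma 2.** *For $x=\zeta$ and for $x=g$, every unit vector $\theta$ supported on one lag satisfies $P(|\theta'x|>t)\le3e^{-t^2/288}$ for all $t\ge0$.*

*Proof.* The Gaussian case is clear. For $\zeta$, we show that $P(|\theta'\xi|>t,\mathcal E)\le3e^{-t^2/72}$.

Suppose $t\le6\sqrt N$. Successive conditioning gives $E\exp(u\theta'\mathbf X'\mathbf e-u^2\|\mathbf X\theta\|^2/2)\le1$. Taking $u=\pm t/(4\sqrt N)$ yields
$$P(|\theta'\xi|>t,\ \|\mathbf X\theta\|\le2\sqrt N)\le2e^{-t^2/8}.$$
Also $P(\|\mathbf X\theta\|>2\sqrt N)\le e^{-N/2}\le e^{-t^2/72}$.

If $t>6\sqrt N$, the event forces $\|\mathbf X\theta\|>t/3\ge\sqrt N+t/6$, and (S.2) applies. ∎

**Lemma 3.** *Let $\Omega(b)=\sup_{u\in\mathcal K}u'b$ for a nonempty, closed, convex and symmetric set $\mathcal K$, and let $\hat b$ minimize (2.1) with this penalty. Suppose that a deterministic set $S$ and a number $h\ge0$ satisfy $\Omega(\beta_S)<\infty$ and*
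$$\Omega(\beta_S)+\Omega(\delta)\le\Omega(\beta_S+\delta)+2\sqrt h\,\|\delta\|\quad\text{for all }\delta.\tag{S.3}$$
*Put $\Pi=E\operatorname{dist}(g,\mathcal K)^2$. With probability at least $1-4e^{-c_0N/\kappa^2}$,*
$$L(\hat b)\le C_0\kappa^2\Big\{\|\beta_{S^C}\|^2+\|\beta_{S^C}\|_N^2+\frac{h+\Pi+\operatorname{dist}(\zeta,\mathcal K)^2}N\Big\}.$$

*Proof.* Set $v=\hat b-\beta$, $\delta=\hat b-\beta_S$, $\Delta=\|\beta_{S^C}\|_N$ and $\Xi=\{4\sqrt h+\operatorname{dist}(\zeta,\mathcal K)\}/\sqrt N$. By first-order optimality, the objective at $\beta_S$ exceeds its minimum by at least $\|\delta\|_N^2$. Therefore
$$\|v\|_N^2+\|\delta\|_N^2\le\Delta^2+\frac2{\sqrt N}\{\xi'\delta+\Omega(\beta_S)-\Omega(\hat b)\}.$$
For all $x$ and $\theta$ we have $x'\theta\le\Omega(\theta)+\operatorname{dist}(x,\mathcal K)\|\theta\|$. On $\mathcal E$, this and (S.3) give
$$\|v\|_N^2+\|\delta\|_N^2+\Omega(\delta)/\sqrt N\le\Delta^2+\Xi\|\delta\|.\tag{S.4}$$

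Let $\epsilon=c_0/\kappa$ with $c_0$ small. If $\epsilon^2N<1$, the probability bound is vacuous. If $\Pi>\epsilon^2N$, the conclusion follows from $L\le1$. Otherwise consider
$$\mathcal T=\{\theta:\|\theta\|\le1,\ \Omega(\theta)\le\epsilon\sqrt N\}.$$
It satisfies $E\sup_{\mathcal T}g'\theta\le\epsilon\sqrt N+\sqrt\Pi\le2\epsilon\sqrt N$. In Lemma 1 with $t=\epsilon\sqrt N$, we have $\eta\le3\epsilon\sqrt p\le3c_0\mu$. So, with probability at least $1-2e^{-\epsilon^2N}$, every unit vector in $\mathcal T$ has $\|\theta\|_N^2\ge\mu/2$.

Work on this event and on $\mathcal E$. Since $L\le1$, we may assume $\Xi\le\epsilon/2$ and $\Delta\le1$. There are two cases.

- If $\Omega(\delta)\le\epsilon\sqrt N\|\delta\|$, then (S.4) gives $\mu\|\delta\|^2/2\le\Delta^2+\Xi\|\delta\|$.
- Otherwise (S.4) gives $\epsilon\|\delta\|\le\Delta^2+\epsilon\|\delta\|/2$.

In both cases $\|\delta\|\le C_0\kappa(\Delta+\Xi)$. The lemma follows from (S.4) and $\|v\|\le\|\delta\|+\|\beta_{S^C}\|$. ∎

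**Lemma 4.** *The column indices can be partitioned into at most $C$ groups. Each group $B$ is a singleton or satisfies*
$$(\mathbf X_B,\mathbf e)\overset d=\big(\sqrt{\mu/2}\,G+V,\ \mathbf e\big),\tag{S.5}$$
*where $G$ has i.i.d. standard normal entries, $(V,\mathbf e)$ is centered Gaussian and independent of $G$, and $\operatorname{Cov}(\operatorname{vec}V)\preceq I$.*

*Proof.* Let $\sigma^2=\Sigma_{ss}$ and $\psi_k=\operatorname{Cov}(X_t,\varepsilon_{s,t-k})/\sigma\in\mathbb R^m$. Then $\psi_k=0$ for $k<0$, and
$$\sum_{k\ge0}\psi_kz^k=\Phi(z)^{-1}\Sigma_{\cdot s}/\sigma.$$
By (S.1), each Fourier coefficient $\Phi_l$ has norm at most $\mu^{-1/2}$. Hence the function above and its derivative have norm at most $C$ on the unit circle. Parseval's identity gives $\sum_k(1+k)^2\|\psi_k\|^2\le C$. By the Cauchy–Schwarz inequality, the numbers $\rho_i=(\sum_k|\psi_{k,i}|)^2$ satisfy $\sum_{i\le m}\rho_i\le C$.

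Fix a lag. Make each site with $\rho_i>\mu/4$ a singleton. Add the other sites to a group one at a time, and start a new group whenever the sum of the $\rho_i$ exceeds $\mu/4$. Over all lags this creates at most $C$ groups. Each group of the second kind has $\sum_B\rho_i\le\mu/2$.

The cross-covariance of the column of site $i$ with $\mathbf e/\sigma$ is a Toeplitz matrix of norm at most $\sqrt{\rho_i}$. Stacking these matrices, $Q=\operatorname{Cov}(\operatorname{vec}\mathbf X_B,\mathbf e/\sigma)$ satisfies $\|Q\|^2\le\sum_B\rho_i\le\mu/2$. Since $\mathbf e/\sigma$ is standard Gaussian,
$$\operatorname{Cov}(\operatorname{vec}\mathbf X_B\mid\mathbf e)=\operatorname{Cov}(\operatorname{vec}\mathbf X_B)-QQ'\succeq(\mu/2)I.$$
Splitting off an independent Gaussian component with covariance $(\mu/2)I$ proves (S.5). ∎

## S2. Proof of Theorem 1

Write $v=\hat\beta-\beta$. The optimality conditions say that
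$$u:=\mathbf X'(Y-\mathbf X\hat\beta)/\sqrt N=\xi-\sqrt N\,\hat\Gamma v\tag{S.6}$$
satisfies $|u_j|\le w_j$, with equality when $\hat\beta_j\ne0$.

**Step 1: Upper bound in (i).** Take $\mathcal K=\{u:|u_j|\le w_j\text{ for all }j\}$, $S=\{j:N\beta_j^2>w_j^2\}$ and $h=\|w_S\|^2$. The triangle and Cauchy–Schwarz inequalities give (S.3). Moreover,
$$\|\beta_{S^C}\|^2+h/N=\sum_j\min(\beta_j^2,w_j^2/N),\qquad E\|\beta_{S^C}\|_N^2\le\|\beta_{S^C}\|^2.$$
For $x=g$ or $\zeta$, integrating the tail in Lemma 2 gives
$$E\operatorname{dist}(x,\mathcal K)^2=\sum_jE(|x_j|-w_j)_+^2\le C_0\sum_je^{-w_j^2/288}.$$
Take expectations in Lemma 3, using $L\le1$ on the exceptional event. This proves the upper bound. Its remainder is at most $C_0\kappa^2/N$, which (2.2) absorbs when $\|\beta\|^2\ge1/N$.

**Step 2: Lower bound from the noise.** We show that
$$E\min\{1,\|v\|_N^2\}\ge c\min\Big\{1,\frac1N\sum_je^{-Cw_j^2}\Big\}.\tag{S.7}$$
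Since there are at most $C$ groups in Lemma 4, it suffices to prove this with the sum restricted to any one group $B$. By (S.6),
$$\|\mathbf Xa\|\,\|v\|_N\ge\sqrt N\,a'\hat\Gamma v\ge a'\xi-\Omega(a)$$
for every $a$. With $0/0=0$, it follows that
$$\|v\|_N\ge\Psi_B:=\sup_{\operatorname{supp}(a)\subset B}\frac{(a'\xi-\Omega(a))_+}{\|\mathbf Xa\|}.$$
The variable $\Psi_B$ depends only on $(\mathbf X_B,\mathbf e)$.

*Groups satisfying (S.5).* We may treat (S.5) as an identity. Put
$$\nu=\sqrt{\mu/2},\qquad g=G'\mathbf e/\|\mathbf e\|,\qquad G^\perp=G-\mathbf eg'/\|\mathbf e\|.$$
Then $g$ is standard Gaussian and independent of $(G^\perp,V,\mathbf e)$. Define
$$A=\{j\in B:|g_j|>6(w_j+1)/\mu\},\qquad a_j=\operatorname{sign}(g_j)1_{\{j\in A\}},\qquad U=\sum_{j\in A}|g_j|.$$
We have $U\ge|A|$, $\Omega(a)\le\mu U/6$, and
$$\sqrt N\,a'\xi=\nu\|\mathbf e\|U+a'V'\mathbf e,\qquad\mathbf Xa=\nu U\frac{\mathbf e}{\|\mathbf e\|}+(\nu G^\perp+V)a.$$

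Let $F$ be the event that $\|\mathbf e\|^2\ge\mu N/4$ and $\|(\nu G^\perp+V)a\|^2\le8N|A|$. The first inequality has probability at least $1/2$, because the median of $\chi_N^2$ exceeds $N/4$. Given $g$, the left side of the second has mean at most $2N|A|$. Hence $P(F\mid g)\ge1/4$.

Replacing $g$ by $-g$ preserves the joint law and leaves $A$, $U$ and $F$ unchanged. It reverses the sign of $a'V'\mathbf e$. So, given $(|g_j|)_{j\in B}$, the event $F\cap\{a'V'\mathbf e\ge0\}$ has probability at least $1/8$. On this event $a'\xi\ge\mu U/3$, and for nonempty $A$,
$$\Psi_B\ge\frac{\mu U/6}{U+\sqrt{8N|A|}}\ge c\min\{1,\sqrt{|A|/N}\}.$$
Since $|A|$ is a sum of independent Bernoulli variables,
$$E\min\{1,|A|/N\}\ge1-Ee^{-|A|/N}\ge1-\exp\{-(1-e^{-1/N})E|A|\}\ge c_0\min\{1,E|A|/N\}.$$
The Gaussian tail gives $E|A|\ge c\sum_Be^{-Cw_j^2}$, as required.

*Singletons.* Let $B=\{j\}$ with $w_j<\infty$. As a centered Gaussian quadratic form, $\xi_j$ has the law of $\sum_i\alpha_i(g_i^2-1)$, where $2\sum_i\alpha_i^2\ge\mu^2$. Its difference from an independent copy has the law of $2\sum_i\alpha_ig_i\tilde g_i$, with $\tilde g$ an independent copy of $g$.

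Given $g$, this difference is Gaussian with variance $W=4\sum_i\alpha_i^2g_i^2$. We have $EW\ge2\mu^2$ and $EW^2\le3(EW)^2$. The Paley–Zygmund inequality gives $P(W\ge\mu^2)\ge1/12$. Thus, for $t\ge1$ and some $C_1$ depending only on $\kappa$,
$$P(|\xi_j|>t)\ge\tfrac1{24}P(|g_1|>2t/\mu)\ge e^{-C_1t^2}.$$
Take $t=2w_j+1$. By (S.2), $P(\|\mathbf X_j\|>\sqrt N+Ct)\le e^{-C_1t^2}/2$ for large $C$. With probability at least $e^{-C_1t^2}/2$, therefore,
$$\Psi_B\ge\frac{t/2}{\sqrt N+Ct}\ge\frac c{\sqrt N}.$$
This completes the proof of (S.7).

**Step 3: Lower bound from shrinkage.** Let $J=\{j:w_j\ge4\}$. Choose a deterministic vector $a$ supported on $J$ such that $0\le a_j\le\min(|\beta_j|,w_j/\sqrt N)$ and
$$\|a\|^2=\min\Big\{1,\sum_{j\in J}\min(\beta_j^2,w_j^2/N)\Big\}.$$
Let $\mathbf D$ be diagonal, with entries $D_j=Na_j^2/w_j^2$ on $J$ and zero elsewhere. Then $0\le D_j\le1$ and $\operatorname{tr}\mathbf D\le N\|a\|^2/16$.

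If $\hat\beta_j=0$, then $a_j^2\le v_j^2$. Otherwise (S.6) gives
$$a_j^2=D_ju_j^2/N\le2D_j\xi_j^2/N+2D_j(\hat\Gamma v)_j^2.$$
Summing over $j$,
$$\|a\|^2\le\|v\|^2+2\|\mathbf D^{1/2}\hat\Gamma\mathbf D^{1/2}\|\,\|v\|_N^2+\frac2N\sum_jD_j\xi_j^2.$$
The last term has mean at most $\|a\|^2/8$. It is thus at most $\|a\|^2/2$ with probability at least $3/4$.

Apply Lemma 1 with $t=2$ to the image $\mathcal T$ of the unit ball under $\mathbf D^{1/2}$, for which $E\sup_{\mathcal T}g'\theta\le\sqrt{\operatorname{tr}\mathbf D}\le\sqrt N$. It gives $\|\mathbf D^{1/2}\hat\Gamma\mathbf D^{1/2}\|\le C$ with probability at least $1-2e^{-4}$. Hence $EL(\hat\beta)\ge c\|a\|^2$.

For $j\notin J$, the term $\min(\beta_j^2,w_j^2/N)\le16/N$ is at most a constant times the $j$th term in (S.7). Combining Steps 2 and 3 proves the lower bound in (i).

**Step 4: Part (ii).** In this step and the next, $A$ ranges over subsets of $\{j:w_j<\infty\}$. For $\rho>0$ put $\Pi_\rho=\sum_je^{-\rho w_j^2}$. Then
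$$\sum_Ae^{-\rho\|w_A\|^2}=\prod_j(1+e^{-\rho w_j^2})\le e^{\Pi_\rho},\qquad|A|\le\rho\|w_A\|^2+\Pi_\rho.\tag{S.8}$$
Splitting a unit vector $\theta$ by lag, Lemma 2 gives $P(|\theta'\zeta|>y)\le3pe^{-y^2/(288p)}$. A $1/2$-net of size $5^{|A|}$ then yields
$$P\{\|\zeta_A\|^2>C_2(|A|+y)\}\le3pe^{-y},\qquad C_2=C_0p.$$
Take $\rho=1/(2C_2)$ and $y=t+\Pi_\rho+\rho\|w_A\|^2$, and sum over $A$. By (S.8), with probability at least $1-3pe^{-t}$,
$$\operatorname{dist}(\zeta,\mathcal K)^2\le\max_A\{\|\zeta_A\|^2-\|w_A\|^2\}\le C_2(2\Pi_\rho+t).$$
Lemma 1 also gives $\|\beta_{S^C}\|_N^2\le C\|\beta_{S^C}\|^2$ with probability at least $1-2e^{-N}$. Lemma 3 now proves (ii) for $t\le cN$. For larger $t$, use $L\le1$.

**Step 5: Part (iii).** Suppose $\Pi_\rho\le N$. Let $\mathcal V_A$ be the span of $\beta$ and the coordinate vectors in $A$. Apply Lemma 1 to its unit ball with $t^2=N+\Pi_\rho+\rho\|w_A\|^2$. By (S.8), with probability at least $1-2e^{-N}$,
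$$\|\theta\|_N^2\le C_3(1+\rho\|w_A\|^2/N)\|\theta\|^2\quad\text{for all }A\text{ and all }\theta\in\mathcal V_A,\tag{S.9}$$
where $C_3=C_0p$ does not depend on $\rho$. Also $\|Y\|^2\le9N$ with probability at least $1-e^{-2N}$.

Take $A=\operatorname{supp}(\hat\beta)$. Comparing the objective at $\hat\beta$ and at zero gives $\|Y-\mathbf X\hat\beta\|\le\|Y\|$. By (S.6) and (S.9),
$$\|w_A\|^2=\|\mathbf X_A'(Y-\mathbf X\hat\beta)\|^2/N\le9C_3(N+\rho\|w_A\|^2).$$
With $\rho=1/(18C_3)$, this implies $\rho\|w_A\|^2\le N$. Since $v\in\mathcal V_A$, (S.9) gives $\|v\|_N^2\le2C_3\|v\|^2$. The last claim follows from (i). ∎

## S3. Proof of Corollary 1

Let $w_0$ be the common weight, and let $C$ be the constant in the lower bound of Theorem 1(i). If $C^2w_0^2\le\log(m/N)$, the exponential terms of $R_s(Cw)$ sum to at least one. Otherwise $R_s(Cw)\ge\sum_j\min\{\beta_{sj}^2,\log(m/N)/N\}$. ∎

## S4. Proof of Theorem 2

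We apply Lemma 3, with $\mathcal K$ the dual unit ball of the norm (2.3) and $S$ a minimizer in the definition of $R^*$. For a shell $B$ of size $n$, put $\lambda_r=\lambda\sqrt{\log(en/r)}$. The penalty $\Omega_B$ on this shell is the largest weighted $l_1$ norm over all assignments of $\lambda_1,\dots,\lambda_n$ to its coordinates.

We check (S.3) as in Bellec, Lecué and Tsybakov (2018). Let $k=|S\cap B|$. Assign $\lambda_1,\dots,\lambda_k$ to $S\cap B$ in decreasing order of $|\beta_j|$. Assign the rest to $B\setminus S$ in decreasing order of $|\delta_j|$. This gives
$$\Omega_B(\beta_S+\delta)\ge\Omega_B(\beta_S)-\sum_{r\le k}\lambda_r|\delta_B|_{(r)}+\sum_{r>k}\lambda_r|\delta_B|_{(r)}.$$
The right side is at least $\Omega_B(\beta_S)+\Omega_B(\delta)-2(\sum_{r\le k}\lambda_r^2)^{1/2}\|\delta_B\|$. Since $\sum_{r\le k}\log(en/r)\le2k\log(en/k)$, summing over shells proves (S.3) with $h=2\lambda^2H(S)$.

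By the rearrangement inequality, $\mathcal K$ contains every $u$ with $|u_B|_{(r)}\le\lambda_r$ in all shells. Hence
$$\operatorname{dist}(x,\mathcal K)^2\le\sum_B\sum_r(|x_B|_{(r)}-\lambda_r)_+^2.$$
If $|x_B|_{(r)}>y$, then $\theta'x>y\sqrt r$ for one of the $2^r\binom nr\le(en/r)^{2r}$ vectors with $r$ entries $\pm r^{-1/2}$ in $B$ and zeros elsewhere. For $x=g$ or $\zeta$, Lemma 2 and $\lambda^2\ge4\cdot288$ give
$$P(|x_B|_{(r)}>\lambda_r+t)\le3(en/r)^{-2r}e^{-t^2/288}\le3(en)^{-2}e^{-t^2/288}.$$
So the shell contributes at most $C_0/n$ to $E\operatorname{dist}(x,\mathcal K)^2$. For each lag, the reciprocals of the shell sizes sum to at most three. Thus $E\operatorname{dist}(x,\mathcal K)^2\le C_0p$. Taking expectations in Lemma 3 proves the first claim, because $e^{-c_0N/\kappa^2}\le C_0\kappa^2/N$.

Now let $w\in\mathcal W_s$ and $S=\{j:N\beta_j^2>w_j^2\}$. Let $\underline w_B$ be the smallest weight in $B$. The inequality $\log(ex)\le x$ implies
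$$k\log(en/k)\le k\underline w_B^2+ne^{-\underline w_B^2}.$$
By monotonicity, $\sum_i2^i\exp(-w_{l,2^i}^2)\le2\sum_r\exp(-w_{l,r}^2)$ for each lag. Therefore $H(S)\le\|w_S\|^2+2\sum_je^{-w_j^2}$, which gives $R^*\le2R(w)$.

The class $\mathcal W_s$ is closed under positive scaling. So Theorem 1(i) yields, for every $w\in\mathcal W_s$,
$$\min\{1,R^*\}\le2\min\{1,R(Cw)\}\le C\,EL(\hat\beta(w)).$$
Together with the first claim and $L\le1$, this proves (2.4). If $\|\beta\|^2\ge1/N$, then (2.2) and Theorem 1(i) show that the infimum in (2.4) is at least $c/N$. ∎

## S5. Proof of Theorem 3

On $\Theta(\bar\beta)$ we have $R_s^*(\beta)\le R_s^*(\bar\beta)$. The upper bound follows from Theorem 2 and the projection bound in Section 2.1.

For the lower bound, consider two members $\beta^{(1)},\beta^{(2)}$ of the class. The covariance matrices $\Upsilon_1,\Upsilon_2$ of the whole sample are block Toeplitz, with eigenvalues in $[\mu,1]$. The Gaussian formula for the Kullback–Leibler divergence and Parseval's identity give
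$$\mathrm{KL}\le C\|\Upsilon_1-\Upsilon_2\|_F^2\le CT\int\|f_1-f_2\|_F^2\le CN\|\beta^{(1)}-\beta^{(2)}\|^2.\tag{S.10}$$
The integral is over the uniform distribution on the unit circle. The last step uses (S.1), the identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$, and $T\le(1+\kappa)N$.

Fix a site $s$ and a shell $B$ of size $n$. Put $b_k=|(\bar\beta_s)_B|_{(k)}$ and $\tau_k=\min\{b_k^2,\log(en/k)/N\}$, which is nonincreasing in $k$. Let $k_0$ be the largest $k$ with $b_k^2>\log(en/k)/N$, or zero if there is none. The contribution of $B$ to $R_s^*(\bar\beta)$ is at most
$$\frac{k_0\log(en/k_0)}N+\sum_{k>k_0}b_k^2\le\sum_{k\le n}\tau_k\le8\sum_{k\le K}\tau_k,\qquad K=\max\{1,\lfloor n/4\rfloor\}.\tag{S.11}$$

Choose disjoint cells in $B$ of sizes $n_k=\lfloor\sqrt{n/k}\rfloor$, for $k\le K$. They fit because $\sum_kn_k\le2\sqrt{nK}\le n$ when $n\ge4$, and $n_1=1$ otherwise. Note that $\log(en/k)\le3\log(2n_k+1)$.

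In cell $k$, draw the coefficients uniformly from $2n_k+1$ possibilities: the zero vector, or a single entry equal to $\pm\sqrt{\gamma\tau_k}$, where $0<\gamma\le1$. Do this independently over all cells, shells and sites, and set the remaining coefficients to zero. Every draw belongs to $\Theta(\bar\beta)$.

Condition on all cells but one. The remaining hypotheses have pairwise squared distances between $\gamma\tau_k$ and $4\gamma\tau_k$. By (S.10), their divergences are at most $0.1\log(2n_k+1)$ if $\gamma$ is small enough in terms of $\kappa$. Fano's inequality bounds the average testing error below by $0.9-\log2/\log3>1/4$. Every estimator therefore has Bayes squared error at least $\gamma\tau_k/16$ on this cell. Summing over cells and using (S.11) proves the lower bound. ∎

## S6. Proof of Corollary 2

The absolute row and column sums of each $\Phi_l$ are at most $1/(2p)$. Hence $\|\Phi(z)-I\|\le1/2$ on the closed unit disc, and $I/9\preceq f\preceq I$. Assumption 1 thus holds throughout the class with $\kappa=9p$.

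Fix $s$, and let $\varphi_r$ be the value of $\varphi$ at the distance of the $r$th nearest site. Put $y_r=\min(\varphi_r^2,1/N)$ for $r\le m$ and $y_r=0$ for $r>m$. Then $y_1=1/N$.

For the upper bound, take $w_{l,r}=0$ when $\varphi_r^2>1/N$ and $w_{l,r}=\infty$ otherwise. These weights lie in $\mathcal W_s$, so $R_s^*\le2R_s(w)\le2p\sum_ry_r$. Apply Theorem 2, project, and sum over $s$.

For the lower bound, let $\bar\beta_s$ be constant on each shell, equal to the smallest $\varphi_r$ in that shell. Then $\Theta(\bar\beta)$ is contained in the class. The shell containing rank $r$ ends at or before rank $2r-1$. Since $H(S)\ge|S|$,
$$R_s^*(\bar\beta)\ge\sum_j\min(\bar\beta_{sj}^2,1/N)\ge\sum_ry_{2r-1}\ge\frac12\sum_ry_r.$$
Theorem 3 completes the proof. ∎
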